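# Toeplitz Compressed Sensing Matrices with Filtered Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random Toeplitz sensing matrix is usually generated by a white sequence, called the probe. We ask how many more observations are needed if the probe first passes through a filter of order $q$, which may be arbitrarily ill conditioned. For subgaussian probes and noiseless observations, we show that $\ell_1$-minimization recovers all $m$-sparse signals in $\mathbb R^n$ with high probability from $k\le n-q$ consecutive observations once $k+q\ge(2+\varepsilon)mq+C_\varepsilon m\ln^4n$, whatever the coefficients of the filter. When $m\ge2$, $q\gg\ln^4n$ and $n\gg mq\ln^4n$, this is optimal up to a factor of two. In the same range we find the exact threshold for a probe differenced $q$ times: $k+q\sim q/\sin(\pi/2m)$. Matrices with independent entries have no such tolerance to filtering. With $m=q=\lceil\ln n\rceil$, a Gaussian matrix cascaded with $q$ differences fails with order $n/\ln n$ rows, whereas a Toeplitz one succeeds with $O(\ln^5n)$.

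***Index Terms*:** Compressed sensing, Toeplitz matrices, null space property, Christoffel function, system identification

## 1. INTRODUCTION

### 1.1. Background

We say that a matrix $B\in\mathbb R^{k\times n}$ *recovers $m$-sparse signals* if every $x$ with at most $m$ nonzero entries is the unique solution of

$$\min\|z\|_1\quad\text{subject to}\quad Bz=Bx .$$

This is equivalent to the null space property [2, Ch. 4]:

$$\|x_S\|_1<\tfrac12\|x\|_1\quad\text{for all } x\in\ker B\setminus\{0\},\ |S|\le m. \tag{1}$$

Bajwa, Haupt, Raz, Wright and Nowak [1] proved that a Toeplitz matrix generated by independent and identically distributed (IID) variables recovers $m$-sparse signals with $O(m^3\ln(n/m))$ rows. After improvements in [3, 4], Krahmer, Mendelson and Rauhut [5] reached $O(m\ln^2m\ln^2n)$. Later work, such as [6], has pursued the logarithms for white probes.

Two passages of [1] point in another direction. Its discussion of system identification notes that white probes are hard to generate. Its treatment of piecewise constant signals introduces the cascade $AD$ of a Toeplitz matrix with a differencing operator, to compensate for an apparent lack of universality. Apart from its last column, $AD$ is the Toeplitz matrix of a differenced probe. So it is natural to ask whether $AD$ still recovers ordinary sparse signals, and what each further difference, or any other filter, would cost.

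We have not found this question in the literature. Guarantees for correlated designs depend on a restricted eigenvalue of the covariance [7] or on the ratio of the extreme values of the spectral density [8]. For a repeatedly differenced probe, the first can be exponentially small and the second is infinite.

### 1.2. Main Result

Let $(a_t)_{t\in\mathbb Z}$ be IID subgaussian variables with mean zero and variance one. Up to scaling, this covers the three distributions in [1]. Let $h(z)=\sum_{l=0}^qh_lz^l$ be a nonzero real polynomial, and put

$$b=h*a,\qquad B_{ij}=b_{n+i-j}\quad(1\le i\le k,\ 1\le j\le n),\qquad N=k+q. \tag{2}$$

Equivalently, $B$ is a white $k\times(n+q)$ Toeplitz matrix cascaded with the full convolution $x\mapsto h*x$. Throughout, $n\ge2$ and observations are noiseless. Constants may depend on the subgaussian constant of $a_t$ and on their subscripts.

Our first result (Theorem 1) is that, for $N\le n$, the matrix $B$ recovers $m$-sparse signals with high probability if

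$$N\ge(2+\varepsilon)\,mq+C_\varepsilon\, m\ln^4n .$$

The coefficients of $h$ play no role.

Our second result (Theorem 2) assumes $m\ge2$, $q\gg\ln^4n$ and $n\gg mq\ln^4n$. It shows that some filter of order at most $q$ needs $N\ge(1-o(1))mq$. It also shows that, for $h=(1-z)^q$, recovery switches from failure to success at

$$k+q=(1+o(1))\,\frac{q}{\sin(\pi/2m)} .$$

Thus each difference costs asymptotically $\sqrt2-1$ observations when $m=2$, one observation when $m=3$, and about $2m/\pi$ observations when $m$ is large.

The proofs use the fact that the filter can be moved from the signal to the observations, where it acts on the kernel only through an orthogonal projection. For $h=(1-z)^q$, the projection hides the band $\sin(|\omega|/2)<q/N$. Recovery fails when this band extends beyond $\pi/m$.

Several ingredients come from earlier work. The probabilistic input is the chaos inequality of [5]. That the kernel can be good when the restricted isometry property fails is discussed in [9]. The link between a missing band and $\ell_1$ recovery goes back to Logan [10] and Donoho and Stark [11]. Malykhin and Ryutin [12] found the sharp constant in continuous time, and our Lemma 2 is a stable discrete counterpart, for which we give a direct proof. Lemma 4 adapts the theory of incomplete polynomials [13, 14], and Lemma 3 uses the $\ell_1$-quotient property of [15].

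### 1.3. Organization

Section 2 proves the two theorems. Section 3 treats filters with poles, piecewise constant signals and unknown trends. Section 4 compares Toeplitz and IID cascades, and Section 5 lists what remains open.

## 2. PROOF OF MAIN RESULT

Write $\hat x(\omega)=\sum_jx_je^{ij\omega}$, and call the support of $\hat x$ the spectrum of $x$. Integrals in $\omega$ are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. We set $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$.

Put $\xi_t=a_{n+k-t}$, and let $A$ be the $N\times n$ Hankel matrix $A_{lj}=\xi_{l+j}$, with $0\le l<N$. Then

$$(Bx)_i=\sum_lh_l(Ax)_{k-i+l}.$$

Identify $\mathbb R^N$ with the polynomials of degree less than $N$. Let $\Pi$ be the orthogonal projection onto $V=\{hr:\deg r<k\}$. The last display shows that

$$\ker B=\ker\Pi A .$$

For an orthonormal basis $u_1,\dots,u_k$ of $V$, define

$$\kappa(\omega)=\sum_{i=1}^k|\hat u_i(\omega)|^2=\max\{|\hat u(\omega)|^2:\ u\in V+iV,\ \|u\|_2=1\}. \tag{3}$$

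This is the reciprocal Christoffel function of the weight $|h|^2$, multiplied by that weight. It satisfies $0\le\kappa\le N$ and $\int\kappa=k$. Since $\langle u,Ax\rangle=\langle\xi,u*x\rangle$, we have

$$Q(x):=\mathbb E\|\Pi Ax\|_2^2=\int|\hat x|^2\kappa .$$

The integral also defines $Q$ on $\ell_1(\mathbb Z)$.

**Lemma 1.** *There is $C_0$ such that the following holds with $\Lambda=C_0\ln^4n\ge2$. Let $A$ be any Hankel matrix generated by the $\xi_t$ with both dimensions at most $n$. Let $\Pi$ be any fixed orthogonal projection, and let $Q(x)=\mathbb E\|\Pi Ax\|_2^2$. With probability at least $1-n^{-2}$,*

$$\|\Pi Ax\|_2^2\ge\tfrac12\big(Q(x)-\Lambda\|x\|_1^2\big)\quad\text{for all }x. \tag{4}$$

*Proof.* We use [5, Thm. 3.1]. Suppose that a set $\mathcal A$ of matrices has operator norms at most 1 and Frobenius norms at most $d$, and let $\gamma=\gamma_2(\mathcal A,\|\cdot\|_{2\to2})$. Then

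$$\sup_{M\in\mathcal A}\big|\|M\xi\|_2^2-\|M\|_F^2\big|\le c_1(\gamma^2+\gamma d+d)+t$$

except with probability $2\exp(-c_2\min\{t^2/(\gamma+d)^2,t\})$.

Write $Ax=T_x\xi$. The map $x\mapsto T_x$ is linear, and $\|T_x\|_{2\to2}\le\|\hat x\|_\infty\le\|x\|_1$. Take

$$\mathcal A=\{\Pi T_x:\ \|x\|_1\le1,\ Q(x)=\Lambda\},$$

so that $d=\sqrt\Lambda$.

The norm $\|\hat x\|_\infty$ is within a factor 2 of a maximum over $O(n)$ frequencies. Maurey's empirical method therefore bounds the logarithm of the $u$-covering number of the $\ell_1$ ball in this norm by $Cu^{-2}\ln^2n$. Comparison of volumes gives the bound $n\ln(1+2/u)$. Splitting Dudley's integral at $u=n^{-1/2}$ yields $\gamma\le C\ln^2n$.

For $C_0$ large and $t=\Lambda/4$, the supremum is at most $\Lambda/2$ with the stated probability. If $Q(x)>\Lambda\|x\|_1^2$, rescale $x$ so that $Q(x)=\Lambda$, which gives $\|\Pi Ax\|_2^2\ge Q(x)/2$. For all other $x$, (4) is trivial. ∎

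In particular, if $N\le n$, then with probability at least $1-n^{-2}$,

$$\int|\hat x|^2\kappa\le\Lambda\|x\|_1^2\quad\text{for all }x\in\ker B. \tag{5}$$

**Theorem 1.** *Let $\varepsilon\in(0,1]$, and let $h$ be any nonzero real polynomial of degree at most $q$. If*

$$(2+\varepsilon)mq+49\varepsilon^{-2}m\Lambda\le k+q\le n,$$

*then $B$ recovers $m$-sparse signals with probability at least $1-n^{-2}$.*

*Proof.* Assume (5), and let $x\in\ker B$ have $\|x\|_1=1$. Split $x=x'+x''$, where $\hat x'=(1-\kappa/N)\hat x$ and $\hat x''=(\kappa/N)\hat x$. Since $|\hat x|\le1$ and $0\le\kappa/N\le1$,

$$\|x'\|_\infty\le\int\Big(1-\frac\kappa N\Big)=\frac qN,\qquad\|x''\|_2^2\le\int|\hat x|^2\frac\kappa N\le\frac\Lambda N .$$

For $|S|\le m$, it follows that

$$\|x_S\|_1\le\frac{mq}N+\sqrt{\frac{m\Lambda}N}\le\frac1{2+\varepsilon}+\frac\varepsilon7<\frac12 .$$

This is (1). ∎

The exact threshold requires three more lemmas. The first shows that a hidden band narrower than $\pi/m$ does no harm.

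**Lemma 2.** *Let $\delta\in(0,1/10]$ and $m\ge2$. For every real $x\in\ell_1(\mathbb Z)$ and $|S|\le m$,*

$$\|x_S\|_1\le\big(\tfrac12-c_\delta\big)\|x\|_1+C_\delta\sqrt m\,E,\qquad E^2=\int_{|\omega|>(1-\delta)\pi/m}|\hat x|^2 .$$

*Proof.* We may assume $|S|=m$.

*Step 1: the case $E=0$.* Write $x_j=f(j/m)$, where $f\in L^2(\mathbb R)$ is real and has spectrum in $[-(1-\delta)\pi,(1-\delta)\pi]$. Regard $S$ as a subset of $\frac1m\mathbb Z$, and split $\frac1m\mathbb Z$ into its $m$ cosets of $\mathbb Z$. For a coset $\beta=u_0+\mathbb Z$, put $w_\beta=\sum_{u\in\beta}|f(u)|$. The sampling theorem and the restriction on the spectrum give

$$f(v)=\sum_{u\in\beta}f(u)\operatorname{sinc}(v-u),\qquad\sum_{j\in\mathbb Z}(-1)^je^{i\lambda j}f(u_0+j)=0\quad(|\lambda|\le\delta\pi). \tag{6}$$

The first identity shows that $w_\beta\ge\mu:=\|x\|_\infty$ for every coset.

Let $I_\alpha$ and $O_\alpha$ be the masses of $|f|$ on $\alpha\cap S$ and $\alpha\setminus S$. Call a coset *empty*, *single* or *crowded* if it contains zero, one or several points of $S$.

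Suppose that $\alpha$ is single, with point $v$. Averaging the second identity in (6) over $\lambda$ gives $\sum_j(-1)^j\operatorname{sinc}(\delta j)f(v+j)=0$. As $|\operatorname{sinc}(\delta j)|\le1-\delta^2$ for $j\ne0$, we get $I_\alpha\le(1-\delta^2)O_\alpha$. Hence

$$O_\alpha-I_\alpha\ge\delta^2\mu/2. \tag{7}$$

Suppose next that $\alpha=v_0+\mathbb Z$ is crowded, with $\nu_\alpha$ points. Let $\beta\ne\alpha$ be a coset at distance $s\in(0,\frac12]$ from $\alpha$, and put $\rho=(1-s^2/4)w_\beta$. We claim that

$$I_\alpha-O_\alpha\le(\nu_\alpha-1)\rho. \tag{8}$$

For $v\in\alpha$, set $z_v=(-1)^{v-v_0}f(v)$. By (6),

$$z_v=\pm\frac{\sin\pi s}\pi\sum_{u\in\beta}\frac{(-1)^{u-u_0}f(u)}{u-v},$$

with a sign that does not depend on $v$. Thus $|z_v|\le w_\beta\operatorname{sinc}s\le\rho$.

The same bound holds for a difference $z_v-z_{v+d}$ with $d\ge1$. Its kernel is $g(u)=\frac1{u-v}-\frac1{u-v-d}$, and on $\beta$ we have

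$$-\frac1s+\frac1{d+s}\le g\le\frac1s+\frac1{d-s}.$$

This interval has half-length $1/\big(s(1-s^2/d^2)\big)$. The second identity in (6), with $\lambda=0$, lets us subtract its midpoint from $g$. Therefore

$$|z_v-z_{v+d}|\le\frac{\operatorname{sinc}s}{1-s^2}\,w_\beta=w_\beta\prod_{l\ge2}\Big(1-\frac{s^2}{l^2}\Big)\le\rho .$$

Divide the points of $\alpha\cap S$ into those with $z_v\ge0$ and those with $z_v<0$. Let $P_+$ and $P_-$ be the masses of the two groups. Since $\sum_{v\in\alpha}z_v=0$, we have $O_\alpha\ge|P_+-P_-|$, and so $I_\alpha-O_\alpha\le2\min(P_+,P_-)$.

If one group has at most $(\nu_\alpha-1)/2$ members, (8) follows from $|z_v|\le\rho$. Otherwise both groups have $\nu_\alpha/2$ members. Pairing them gives $P_++P_-\le\nu_\alpha\rho/2\le(\nu_\alpha-1)\rho$, and (8) follows again.

Let $e$ be the number of empty cosets. Since $|S|=m$, we have $e=\sum_{\alpha\text{ crowded}}(\nu_\alpha-1)$, and at least $m-2e$ cosets are single. The $j$-th nearest empty coset to a crowded one is at distance at least $j/2m$, so the squared distances sum to at least $e^3/12m^2$. If $e>0$, average (8) over the empty $\beta$ and sum over the crowded $\alpha$. This gives

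$$\sum_{\alpha\text{ crowded}}(I_\alpha-O_\alpha)\le\sum_{\beta\text{ empty}}w_\beta-\frac{\mu e^3}{48m^2},$$

which is also true for $e=0$. Together with (7),

$$\|x_{S^c}\|_1-\|x_S\|_1\ge\mu\Big(\frac{\delta^2}2(m-2e)_++\frac{e^3}{48m^2}\Big)\ge c'_\delta m\mu\ge c'_\delta\|x_S\|_1 .$$

Hence $\|x_S\|_1\le\|x\|_1/(2+c'_\delta)$.

*Step 2: the general case.* Let $\|x\|_1=1$. Choose a smooth even $\chi$ with $0\le\chi\le1$, equal to 1 on $|t|\le1-\delta$ and to 0 on $|t|\ge1-2\delta/3$. Define $K$ by $\hat K(\omega)=\chi(m\omega/\pi)$, and put $y=K*x$. Then $\|x-y\|_2\le E$ and

$$|K_j|\le C_\delta m^{-1}(1+|j|/m)^{-2}. \tag{9}$$

Partition $\mathbb Z$ into blocks of length $m$. By (9), the maxima of $|y|$ over the blocks sum to at most $C_\delta/m$. For $\gamma\in(0,1)$, call a block *heavy* if its maximum exceeds $\gamma/m$. There are at most $C_\delta/\gamma$ heavy blocks.

Define $\Phi$ by $\hat\Phi(\omega)=(1-3m|\omega|/\delta\pi)_+$. It is nonnegative, sums to 1 and satisfies a bound of the form (9). Let $U$ be the set of integers within distance $Rm$ of a heavy block, and put $\psi=1_U*\Phi$. For $R=R(\delta,\gamma)$ large, $\psi\ge1-\gamma$ on the heavy blocks. Also $0\le\psi\le1$ and $\|\psi\|_2^2\le|U|\le C_{\delta,\gamma}m$.

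The product $\psi y$ has spectrum in $|\omega|\le(1-\delta/3)\pi/m$, so Step 1 applies to it. We obtain

$$(1-\gamma)\big(\|x_S\|_1-\sqrt mE-\gamma\big)\le\|(\psi y)_S\|_1\le\frac{\|\psi y\|_1}{2+c'_{\delta/3}}\le\frac{1+\|\psi\|_2E}{2+c'_{\delta/3}} .$$

Choosing $\gamma$ small in terms of $\delta$ completes the proof. ∎

Conversely, a hidden band wider than $\pi/m$ prevents recovery.

**Lemma 3.** *Let $\eta\in(0,1/10]$, $2\le m\le N$ and $n\ge2\Lambda N$. Put*

$$\sigma=(1+\eta)\frac\pi m,\qquad\tau=\int_{|\omega|\le\sigma}\kappa+\Big(\frac mN\Big)^6 .$$

*With probability at least $1-n^{-2}-C_\eta\tau$, the matrix $B$ does not recover $m$-sparse signals.*

*Proof.* Let $S=\{1,\dots,m\}$ and $s_j=(j-\frac{m+1}2)/m$, so that $j\in S$ exactly when $|s_j|<\frac12$. Sample the classical function

$$f(s)=\frac{\cos\pi s}{1-4s^2}=\frac14\int_{-\pi}^\pi\cos(\lambda/2)e^{i\lambda s}\,d\lambda$$

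to get $f_j=f(s_j)$. The transform of $(f_j)$ vanishes for $|\omega|\ge\pi/m$.

The sequence $\operatorname{sgn}\cos(\pi s_j)$ changes sign under a shift by $m$. It therefore contains only odd multiples of the frequency $\pi/m$, and is orthogonal to $(f_j)$. Its product with $f_j$ is $|f_j|$ on $S$ and $-|f_j|$ off $S$. Hence $\|f_S\|_1=\|f_{S^c}\|_1$.

Put $\psi(s)=\operatorname{sinc}^2(\eta s/2)$ and $x_j=m^{-1}\psi(s_j)f_j$. Then $x$ has spectrum in $[-\sigma,\sigma]$, and

$$\|x\|_1\le C,\qquad|x_j|\le C_\eta m^{-1}(1+|s_j|)^{-4}.$$

We have $\psi(s_j)\ge\psi(\frac12)$ on $S$, and the reverse inequality off $S$. Consequently,

$$\|x_S\|_1-\|x_{S^c}\|_1=\frac1m\sum_j\big|\psi(s_j)-\psi(\tfrac12)\big|\,|f_j|\ge c_\eta .$$

For the last inequality, keep only $m$ consecutive indices with $s_j\in[2/\eta,2/\eta+1]$. There $\psi(\frac12)-\psi(s_j)\ge\frac12$, and $\sum|\cos\pi s_j|\ge\sum\cos^2\pi s_j=m/2$.

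Let $x'$ be the restriction of $x$ to $|s_j|\le N/m$. This does not reduce the margin $c_\eta$, and $\|x-x'\|_2^2\le C_\eta m^{-1}(m/N)^7$. Since $\kappa\le N$,

$$Q(x')\le2Q(x)+2N\|x-x'\|_2^2\le C_\eta\tau .$$

The vector $x'$ has at most $2N+1\le n$ entries, so we may translate it, together with $S$, into $\{1,\dots,n\}$. By Markov's inequality, $\|\Pi Ax'\|_2\le c_\eta/4$ except with probability $C_\eta\tau$.

Now apply Lemma 1 to $A^{\mathsf T}$, with the identity as the projection. With probability at least $1-n^{-2}$,

$$\|A^{\mathsf T}u\|_2^2\ge\tfrac12(n-\Lambda N)\|u\|_2^2\ge\tfrac n4\|u\|_2^2\quad\text{for all }u\in\mathbb R^N .$$

Every $r\in\mathbb R^N$ is then of the form $Aw$ with $\|w\|_1\le\sqrt n\|w\|_2\le2\|r\|_2$. Take $r=\Pi Ax'$. The vector $x'-w$ lies in $\ker\Pi A$, and its mass on $S$ exceeds its mass off $S$ by at least $c_\eta/2$. This violates (1). ∎

It remains to locate the band hidden by differencing.

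**Lemma 4.** *Let $h=(1-z)^q$, $\eta\in(0,1/10]$ and $C_\eta\le q\le4N/5$. Then:*

*(a) $\kappa(\omega)\ge\eta N/4$ whenever $\sin(|\omega|/2)\ge(1+\eta)q/N$;*

*(b) $\kappa(\omega)\le Ne^{-c_\eta q}$ whenever $\sin(|\omega|/2)\le(1-\eta)q/N$.*

*Proof.* (a) Let $d$ be the largest integer not exceeding $(1-\eta/4)N$ that has the parity of $q$. Then $d\ge(1-\eta/3)N>q$. Using the Gegenbauer polynomial $C^{(q)}_{d-q}$, put

$$y(\varphi)=\sin^q\!\varphi\;C^{(q)}_{d-q}(\cos\varphi).$$

Since $d-q$ is even, $y(\varphi)=Y(\sin\varphi)$ for a polynomial $Y(s)=s^qR(s^2)$ of degree $d$, with $R(0)>0$. By [16, (4.7.11)],

$$y''+Wy=0,\qquad W(\varphi)=d^2-\frac{q(q-1)}{\sin^2\varphi}.$$

Define $\varphi_1\in(0,\pi/2)$ by $\sin\varphi_1=(1+\eta/3)q/d$. This value is at most $0.86$, and $W\ge\eta d^2/2$ on $[\varphi_1,\pi/2]$. By Sturm's comparison theorem, $y$ has a zero in $[\varphi_1,\varphi_1+\pi\sqrt{2/\eta}/d]$. The first positive critical point $\varphi_*$ of $y$ precedes this zero. For $q$ large, it follows that

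$$s_*:=\sin\varphi_*\le(1+\eta)q/N .$$

The function $W$ increases on $(0,\pi/2]$. As long as $W\le0$, the function $y$ is positive, increasing and convex, so $W(\varphi_*)>0$. On $[\varphi_*,\pi/2]$ we have

$$(y^2+y'^2/W)'=-W'y'^2/W^2\le0 .$$

Hence $|Y|$ attains its maximum over $[-1,1]$ at $s_*$.

Given $\omega_0$ with $\sin(|\omega_0|/2)\ge s_*$, put $\lambda=s_*/\sin(|\omega_0|/2)\le1$ and

$$p(\omega)=e^{id\omega/2}\,Y(\lambda\sin(\omega/2))/Y(s_*).$$

This is a polynomial in $z=e^{i\omega}$ of degree at most $d$, divisible by $(1-z)^q$. It satisfies $|p|\le1=|p(\omega_0)|$. The product

$$p(\omega)\sum_{l=0}^{N-d-1}e^{il(\omega-\omega_0)}$$

is therefore the transform of an element of $V+iV$. Its modulus at $\omega_0$ is $N-d$, and its squared norm is at most $N-d$. By (3), $\kappa(\omega_0)\ge N-d\ge\eta N/4$.

(b) We can write $\kappa(\omega)=P(\zeta)$ with $\zeta=\sin^2(\omega/2)$. Here $P$ has degree at most $N-1$, is divisible by $\zeta^q$, and satisfies $0\le P\le N$ on $[0,1]$. Put $\theta=q/(N-1)\le0.81$. The map

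$$t=\sqrt{(\theta^2-\zeta)/(1-\zeta)}$$

sends the complement of $[\theta^2,1]$ in the Riemann sphere conformally onto $\operatorname{Re}t>0$, with $\infty\mapsto1$ and $0\mapsto\theta$. The function

$$P(\zeta)\Big(\frac{1-t}{1+t}\Big)^{N-1}\Big(\frac{\theta+t}{\theta-t}\Big)^q$$

is analytic on this domain and has modulus at most $N$ on its boundary. For $0<\zeta<\theta^2$, the maximum principle gives

$$\frac{P(\zeta)}N\le\exp\Big(-2q\sum_{j\text{ odd}}\frac{1-\theta^{j-1}}j\Big(\frac t\theta\Big)^j\Big)\le\exp\Big(-\frac23q(1-\theta^2)\Big(\frac t\theta\Big)^3\Big).$$

In the stated range, $(t/\theta)^2\ge1-\zeta/\theta^2\ge\eta$. This proves (b). ∎

**Theorem 2.** *For every $\varepsilon\in(0,1/10]$ there is $C_\varepsilon$ with the following property. Suppose that $m\ge2$, $q\ge C_\varepsilon\ln^4n$ and $n\ge C_\varepsilon mq\ln^4n$.*

*(i) If $h=(1-z)^q$ and $k+q\ge(1+\varepsilon)q/\sin(\pi/2m)$, then $B$ recovers $m$-sparse signals with probability at least $1-n^{-2}$.*

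*(ii) If $h=(1-z)^q$ and $k+q\le(1-\varepsilon)q/\sin(\pi/2m)$, then with probability at least $1-n^{-2}-C_\varepsilon q^{-2}$ it does not.*

*(iii) There is a real filter of degree at most $q$, depending on $m$, $q$ and $\varepsilon$, for which the conclusion of (ii) holds whenever $k+q\le(1-\varepsilon)mq$.*

*Proof.* Adding rows shrinks the kernel. In each part we may therefore take $N$ to be the extreme integer that the hypothesis allows. In all three cases, $mq/2\le N\le2mq$, $q\le4N/5$ and $n\ge2\Lambda N$.

(i) Put $\eta=\varepsilon/4$. For $|\omega|\ge(1-\eta)\pi/m$, concavity of the sine gives

$$\sin(|\omega|/2)\ge(1-\eta)\sin(\pi/2m)\ge(1+\eta)q/N .$$

By Lemma 4(a), $\kappa\ge\eta N/4$ there. Assume (5), and let $x\in\ker B$ have $\|x\|_1=1$. The quantity $E$ of Lemma 2, with $\delta=\eta$, satisfies

$$mE^2\le\frac{4m\Lambda}{\eta N}\le\frac{8\Lambda}{\eta q}.$$

For $C_\varepsilon$ large, Lemma 2 gives (1).

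(ii) Put $\eta=\varepsilon/2$ and $\sigma=(1+\eta)\pi/m$. Then

$$\sin(\sigma/2)\le(1+\eta)\sin(\pi/2m)\le(1-\eta)q/N .$$

By Lemma 4(b), the quantity $\tau$ of Lemma 3 is at most $Cqe^{-c_\eta q}+Cq^{-6}$. Lemma 3 gives the claim.

(iii) Put $\eta=\varepsilon/4$, $M=\lceil(1+\eta)N\rceil$ and $\omega_j=2\pi j/M$. Let $h$ have simple zeros at $e^{i\omega_j}$ for $|j|\le\lfloor(q-1)/2\rfloor$, and no others.

Let $G$ be the trigonometric polynomial whose coefficients equal 1 on $[0,N-1]$, vanish outside $(N-1-M,M)$, and are linear in between. Two summations by parts give $|G(\varphi)|\le C/(\eta N\varphi^2)$ for $|\varphi|\le\pi$. For $u\in\mathbb C^N$,

$$\hat u(\omega)=\frac1M\sum_{j\bmod M}\hat u(\omega_j)G(\omega-\omega_j),\qquad\frac1M\sum_{j\bmod M}|\hat u(\omega_j)|^2=\|u\|_2^2 .$$

If $u\in V+iV$, the terms at the zeros of $h$ vanish. For $|\omega|\le\sigma=(1+\eta)\pi/m$, we have

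$$\frac{M|\omega|}{2\pi}\le\Big(1-\frac\varepsilon2\Big)\frac q2+1 .$$

Every remaining node is therefore at least $\varepsilon q/5$ grid steps from $\omega$. By (3) and the Cauchy–Schwarz inequality,

$$\kappa(\omega)\le\frac CM\sum_{l\ge\lfloor\varepsilon q/5\rfloor}\frac{M^4}{\eta^2N^2l^4}\le C_\varepsilon Nq^{-3}.$$

Thus $\tau\le C_\varepsilon q^{-2}$, and Lemma 3 applies. ∎

## 3. EXTENSIONS

### 3.1. Filters with Poles

Suppose that the probe solves $c*b=h*a$, where $c\ne0$ has degree at most $p$. The recursion need not be stable, and its initial conditions are arbitrary. For $p<i\le k$,

$$\sum_lc_lB_{i-l,j}=(h*a)_{n+i-j}.$$

So $\ker B$ is contained in the kernel of a matrix of the form (2) with $k-p$ rows. Theorem 1 therefore holds for this probe with $k$ replaced by $k-p$. A pole costs at most one observation, whereas a zero can cost order $m$ observations.

### 3.2. Piecewise Constant Signals without a Cascade

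The same identity shows that, for noiseless recovery of piecewise constant signals, the cascade of [1] can be omitted. Let $A_0$ be the $k\times n$ Toeplitz matrix with entries $a_{n+i-j}$.

**Corollary 1.** *Let $c\ne0$ have degree at most $p$, and let $\{p+1,\dots,n\}\subset J\subset\{1,\dots,n\}$. Suppose that $C(m+p)\ln^4n\le k\le n$. With probability at least $1-n^{-2}$, every $x\in\mathbb R^n$ for which $(c*x)_J$ is $m$-sparse is the unique minimizer of $\|(c*z)_J\|_1$ subject to $A_0z=A_0x$.*

*Proof.* Let $0\ne u\in\ker A_0$, and put $v=c*u\in\mathbb R^{n+p}$, which is nonzero. For $p<i\le k$,

$$\sum_ja_{n+i-j}v_j=\sum_lc_l(A_0u)_{i-l}=0 .$$

So $v$ lies in the kernel of a white $(k-p)\times(n+p)$ Toeplitz matrix. By Theorem 1 with $q=0$, this matrix satisfies (1) at order $m+2p$ with the stated probability.

Let $S\subset J$ be the support of $(c*x)_J$. Apply (1) to the union of $S$ with the at most $2p$ indices outside $J$. This gives $\|v_S\|_1<\|v_{J\setminus S}\|_1$, and hence $\|(c*(x+u))_J\|_1>\|(c*x)_J\|_1$. ∎

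For $c=1-z$ and $J=\{2,\dots,n\}$, the program is total variation minimization. It recovers all signals with $m$ jumps from $O(m\ln^4n)$ Toeplitz observations, whereas IID Gaussian matrices need order $\sqrt{nm}$ [17]. Commuting a difference with the measurements is the device used for Fourier samples in [18]. Total variation minimization with deterministically subsampled convolutions is listed as open in [19]; the corollary covers the noiseless one-dimensional case with consecutive Toeplitz rows.

### 3.3. Unknown Trends

Suppose that $N\le n$ consecutive outputs of a white probe are corrupted by an unknown vector from a known subspace $\mathcal U$ of dimension $q$. We minimize $\|z\|_1$ over all $z$ whose residual lies in $\mathcal U$. This is $\ell_1$-minimization for $\Pi A$ with $V=\mathcal U^\perp$. The proof of Theorem 1 used only the dimension of $V$, so it applies to every fixed $\mathcal U$.

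If $\mathcal U$ consists of the polynomial trends of degree less than $q$, then $V$ is the space associated with $h=(1-z)^q$. Under the hypotheses of Theorem 2, the threshold is again $N\sim q/\sin(\pi/2m)$. For an IID Gaussian matrix, rotation invariance shows that the same trend costs exactly $q$ rows.

## 4. COMPARISON WITH IID MATRICES

When the filter acts on the signal, the comparison favours the Toeplitz matrix. Let $H:\mathbb R^n\to\mathbb R^{n+q}$ be convolution with $h=(1-z)^q$. Let $G$ be a $k\times(n+q)$ matrix of IID standard Gaussian entries. Replacing $G$ by a white Toeplitz matrix turns $GH$ into $B$.

**Proposition 1.** *Let $m\le n$, $r=\min(q,m-1)$ and $M=\lfloor n/(q+1)\rfloor$. If $k\le M/16$, then with probability at least $1-e^{-M/32}-n4^{-r}$, the matrix $GH$ does not recover $m$-sparse signals.*

*Proof.* Let $x$ be the coefficient vector of $((1+z)/2)^{m-1}$. It is $m$-sparse and has $\|x\|_1=1$. We have

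$$\|Hx\|_2\le2^q\max_\varphi|\sin^q\varphi\cos^{m-1}\varphi|\le2^{q-r},\qquad\|h\|_2^2=\binom{2q}q\ge\frac{4^q}{2q+1}.$$

By Markov's inequality, $\|GHx\|_2<\|h\|_2/2$ except with probability $4k(2q+1)4^{-r}\le n4^{-r}$.

Choose $M$ columns of $GH$ spaced $q+1$ apart. They form an IID Gaussian matrix with entries of variance $\|h\|_2^2$. Its $k$-th singular value is at least $\|h\|_2\sqrt M/2$, except with probability $e^{-M/32}$ [2, Ch. 9]. On both events, some $w$ supported on these columns satisfies $GHw=GHx$ and

$$\|w\|_1\le2\|GHx\|_2/\|h\|_2<1 .$$

So $x$ is not a minimizer. ∎

Take $m=q=\lceil\ln n\rceil$. With probability tending to one, the IID cascade fails with $cn/\ln n$ rows. By Theorem 1, the Toeplitz cascade succeeds with $O(\ln^5n)$ rows.

## 5. CONCLUSIONS

IID matrices are insensitive to an orthogonal change of basis. Toeplitz matrices have a different kind of universality: in noiseless recovery, they tolerate any filter at a cost bounded in terms of its order alone. For repeated differencing, Theorem 2 determines this cost asymptotically.

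Three questions remain open here. In the range of Theorem 2, the worst filter needs $N$ between $(1-o(1))mq$ and $(2+o(1))mq$, and we have not determined the constant. We have not found the exact threshold for $q$ of order $\ln^4n$ or smaller. Finally, noise added after an ill-conditioned filter can be strongly amplified, and we make no claim of stability against it.
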